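# Delightful Gradients Resist Mode Collapse Below a Critical Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

When several actions are optimal, softmax policy gradient concentrates on whichever one starts ahead. The *Delightful Policy Gradient* (DG) gives extra weight to surprising successes, but this preference fades as the advantages vanish. We ask which optimal policy DG selects, and answer the question for its exact flow in bandits. With binary rewards there is a phase transition at temperature $\eta=1/2$. At or above it, DG generically collapses to one correct action. Below it, from almost every initialization, DG converges to the *uniform* distribution on the $k$ initially most likely correct actions, and every $k$ occurs on an open set. For arbitrary rewards we give an explicit formula for the critical temperature of each $k$. The zero-temperature limit is singular. From any fixed initialization, all sufficiently small positive temperatures yield the maximum-entropy optimal policy, whereas temperature zero generically yields a deterministic one.

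## 1 Introduction

Many tasks have more than one correct answer. Expected reward does not distinguish among mixtures of these answers, so the learning dynamics decide which mixture is reached. Softmax policy gradient (PG) attains the optimal value [1, 11], but it amplifies the most likely correct answer at the expense of the others [4, 9, 14].

DG multiplies each gradient term by a sigmoid of advantage times surprisal [13]. Mei and Osband [10] show that this gate helps the policy leave sub-optimal corners of the simplex. They assume distinct rewards, so there is only one optimal policy. With ties, the optimal policies form a whole face. Which point of that face does DG select?

One might expect the same answer as for PG. Near the face, every optimal action has the same small advantage $\delta$, and the gates of the actions in use all tend to $1/2$. However, the gate also suppresses negative feedback from bad actions, which reduces the force toward collapse from order $\delta$ to order $\delta^2$. The small differences among the optimal actions' gates exert an equalizing force, also of order $\delta^2$. The temperature sets the ratio of the two.

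We prove four results. First, DG reaches the optimal face at every positive temperature, and the actions that keep non-vanishing probability are the $k$ initially most likely optimal ones, for some $k$ (Theorem 1). Second, we find the critical temperature for keeping exactly $k$ actions, for every reward vector (Theorem 2). Third, when the temperature is below the smallest reward gap, the kept actions become equally likely from almost every initialization (Theorem 3). Finally, at small positive temperature every optimal action is kept, although the zero-temperature algorithm keeps only one (Theorem 4).

**Relation to prior work.** Collapse under PG and group-relative updates is analyzed in [4, 9, 14]. Existing remedies rescale rewards by inverse probabilities [14], add a uniformity penalty [9], or reward unlikely correct samples [5]. An implicit preference for high-entropy optimal policies is known for natural-gradient methods [6, 12]. Thresholds for collapse appear for off-policy baselines [2] and for entropy bonuses in self-consistency training [7]. DG is on-policy and has neither a regularizer nor a preconditioner, and its tabular analyses in [10, 13] assume a unique best action. To our knowledge, its selection among tied actions has not been studied. We use the polynomial suppression bound of [10], the standard conservation of the logit sum, and standard arguments for perturbed gradient flows [3] and saddle avoidance [8]. We prove each in the form needed.

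## 2 Settings and Algorithms

Consider a $K$-armed bandit with rewards $r\in[0,1]^K$. The optimal arms form the set $O=\{1,\dots,M\}$, with $M\ge2$. The other $n\ge1$ arms form the set $B$. Their reward gaps $\Delta_b>0$ have minimum $\Delta_{\min}$, arithmetic mean $\bar\Delta$ and maximum $\Delta_{\max}$. We index optimal arms by $a$ and sub-optimal arms by $b$.

The policy is $\pi_i=e^{\theta_i}/Z$, where $Z=\sum_j e^{\theta_j}$. Write

$$\varepsilon=\sum_{b}\pi_b,\qquad \delta=\sum_b\pi_b\Delta_b,\qquad x_a=\frac{\pi_a}{1-\varepsilon}.$$

Thus $\delta$ is the sub-optimality, and $x$ is the policy conditioned on playing an optimal arm. The advantages are $U_a=\delta$ and $U_b=\delta-\Delta_b$, and the surprisal is $\ell_i=-\log\pi_i$. We study the gated flow of [10]:

$$\dot\theta_i=\pi_i\,(w_iU_i-S),\qquad S=\sum_j\pi_jw_jU_j. \tag{1}$$

- **PG** uses $w_i=1$.
- **DG** at temperature $\eta>0$ uses $w_i=\sigma(U_i\ell_i/\eta)$, where $\sigma(z)=1/(1+e^{-z})$.
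- **EG**, the *enlightened gradient*, is the zero-temperature limit $w_i=\mathbf 1\{U_i>0\}$.

In each case $S=\sum_j\pi_j(w_j-\frac12)U_j\ge0$. The flow conserves $\sum_i\theta_i$, which we normalize to zero. In the coordinates $y_i=e^{-\theta_i}$,

$$\dot y_i=\frac{S-w_iU_i}{Z},\qquad \pi_i=\frac1{y_iZ},\qquad \prod_i y_i=1,\qquad Z\ge K. \tag{2}$$

Label the optimal arms so that $\theta_1(0)\ge\dots\ge\theta_M(0)$. By symmetry and uniqueness of solutions, both equalities and strict inequalities persist. An initialization is *generic* if these inequalities are all strict. We write $u_k$ for the uniform policy on $\{1,\dots,k\}$ and $H$ for entropy.

## 3 Illustration with Two Correct Answers

This section is motivation, and the proofs do not rely on it. Take $r=(1,1,0)$ and $\eta<1$, and let $L=\theta_1-\theta_2$. As $\varepsilon\to0$ with $L$ bounded, the wrong arm's gate is $o(\varepsilon)$ and the correct arms have gates $w_a\approx\frac12+\varepsilon\ell_a/(4\eta)$. Substituting in (1) gives

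$$\dot L=\frac{\varepsilon^2}{4\eta}\left(\frac{2\eta\sinh L-L}{1+\cosh L}+o(1)\right). \tag{3}$$

**Two competing forces.** The term $2\eta\sinh L$ arises because the leader collects a larger share of the logit mass released by the wrong arm. The term $-L$ arises because the trailing arm is more surprising. For $\eta\ge1/2$ the first term dominates at every $L>0$. For $\eta<1/2$ the tie $L=0$ attracts up to the positive root of $2\eta\sinh L=L$. At $\eta=1/4$, that root is a probability ratio of about $8.8$.

**Why second-order terms decide the limit.** The gate slows the decay of the error to $\varepsilon\asymp t^{-1/2}$. Hence $\int\varepsilon^2\,dt$ diverges, and (3) has unlimited time to act.

## 4 Selection Among Optimal Policies

We begin with an identity that isolates the role of surprisal, and then determine how many arms DG keeps and how it weights them. Complete proofs are in Appendix A.

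### 4.1 The Tie Identity

**Lemma 1 (Tie identity).** *Let $a,a'\in O$ satisfy $\theta_a>\theta_{a'}$. PG and EG conserve $y_{a'}-y_a$. Under DG,*

$$\frac{\delta^2}{\eta}\,\sigma'\!\Big(\frac{\delta\ell_{a'}}{\eta}\Big)\pi_{a'}\;\le\;-\frac{d}{dt}\log(y_{a'}-y_a)\;\le\;\frac{\delta^2}{4\eta}\sqrt{\pi_a\pi_{a'}}. \tag{4}$$

The conservation law forces collapse, as already observed for PG in [4, 9, 14].

**Proposition 1 (Collapse without surprisal).** *Under PG and EG, each $y_a$ is non-increasing and each $y_b$ tends to infinity. If $\theta_1(0)>\theta_2(0)$, then $\pi(t)\to u_1$.*

### 4.2 Surviving Arms

From now on the flow is DG unless stated otherwise. When $\delta<\Delta_{\min}$, every sub-optimal arm has negative advantage and a decreasing logit. Setting $\bar w=\sum_a x_aw_a\in[\frac12,1]$, we then have

$$\dot\theta_a=\pi_a\big[\delta(w_a-\bar w)+P\big],\qquad P:=\varepsilon\delta\bar w+\sum_b\pi_bw_b|U_b|\;\ge\;\frac{\varepsilon\delta}{2}\;\ge\;\frac{\delta^2}2. \tag{5}$$

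The largest logit can decrease under (5), but a sufficiently soft maximum cannot.

**Lemma 2 (Soft maximum).** *Let $p=\min\{1,\eta/M^2\}$ and $\Phi=\frac1p\log\sum_a e^{p\theta_a}$. There are $\varepsilon_*,C>0$, depending only on $r$ and $\eta$, such that if $\varepsilon(t_0)\le\varepsilon_*$, then for all $t\ge t_0$ and $a\in O$,*

$$\dot\Phi\ge0,\qquad \varepsilon(t)\le C\varepsilon(t_0),\qquad \Big|\frac{d}{dt}e^{-\theta_a/2}\Big|\le Ce^{-\Phi/2}\,\dot\Phi. \tag{6}$$

Say that arm $a$ *survives* if $\liminf_t\pi_a(t)>0$.

**Theorem 1 (Survivors).** *For every $\eta>0$ and every initialization, $\delta\to0$ and $Z\to\infty$. The survivors are the arms $1,\dots,k$ for some $k\ge1$. The logit of every other optimal arm has a finite limit, so its probability tends to zero.*

**Proof sketch.** Induction over faces of the simplex gives $\liminf\varepsilon=0$, and Lemma 2 upgrades this to convergence. By (6), each optimal logit either converges or stays within a constant of $\Phi$.

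### 4.3 The Critical Temperature

For $2\le k\le M$, define

$$G=\sum_b\max\Big\{1,\frac{2\eta}{\eta+\Delta_b}\Big\},\qquad D=\sum_{b:\,\Delta_b>\eta}\Delta_b,\qquad R_k(\eta)=\frac{D\,(k+n-G)_+}{2\eta\,k\,G}, \tag{7}$$

and let $\eta_k=\sup\{\eta:R_k(\eta)>1\}$. The function $R_k$ is non-increasing in $\eta$ and non-decreasing in $k$. It is at most $\bar\Delta/(2\eta)$, with equality for $\eta<\Delta_{\min}$. Therefore

$$\min\{\Delta_{\min},\bar\Delta/2\}\le\eta_2\le\dots\le\eta_M\le\bar\Delta/2 .$$

In particular, every $\eta_k$ equals $\bar\Delta/2$ when $\bar\Delta\le2\Delta_{\min}$.

**Theorem 2 (Critical temperature).** *Fix any reward vector and $2\le k\le M$.*

1. *If $0<\eta<\eta_k$, then $\pi(t)\to u_k$ from a nonempty open set of initializations.*
2. *If $\eta>\eta_k$, or if $\eta\ge\Delta_{\max}/2$, then no generic initialization has exactly $k$ survivors.*

*Hence $\pi(t)\to u_1$ from every generic initialization when $\eta>\eta_M$. At every temperature, $\pi(t)\to u_1$ from a nonempty open set.*

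**Proof sketch.** Each survivor has $y_a\asymp1/Z$, so the differences $y_{a'}-y_a$ must shrink at least as fast as $1/Z$. Near $u_k$, Lemma 1 shrinks them at rate $\delta^2/(4\eta k)$. Conservation of the logit sum ties the growth of $Z$ to the decay of the sub-optimal arms. The ratio of the two exponents is $R_k$.

**Remark 1 (Three arms can be kept when two cannot).** Let $M\ge3$, take two sub-optimal arms with gaps $1$ and $0.01$, and set $\eta=0.12$. Then $R_2\approx0.84$ and $R_3\approx1.05$. A generic trajectory can keep one optimal arm or three, but never exactly two.

### 4.4 Uniform Limits

**Theorem 3 (Survivors are equalized).** *Let $0<\eta<\Delta_{\min}$. The policy converges from every initialization. From Lebesgue-almost every initialization its limit is $u_k$, where $k$ is the number of survivors. On every trajectory,*

$$\delta(t)\sim\sqrt{\frac{\bar\Delta\,nk}{(n+k)\,t}}.$$

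**Proof sketch.** After a time change, the survivors' logits asymptotically follow gradient ascent on

$$\frac{2\eta}{\bar\Delta}\,\mathrm{KL}(u_k\,\|\,x)-\mathrm{KL}(x\,\|\,u_k), \tag{8}$$

with $x$ restricted to the survivors. This function has finitely many critical points, and every non-uniform one has an unstable direction.

**Remark 2 (Diversity costs speed).** The proof of Theorem 2 shows that $\int\delta^2\,dt=\infty$ on every generic trajectory with two or more survivors. Such a trajectory cannot converge at rate $O(1/t)$. The $O(1/t)$ results of [10] are derived for the update $\theta_i\leftarrow\theta_i+\alpha w_iU_i$, which lacks the factor $\pi_i$ in (1). We do not use them.

## 5 The Zero-Temperature Limit

For corner escape, EG is a good guide to DG [10]. For selection among optimal policies, the two behave in opposite ways.

**Theorem 4 (Maximum entropy).** *DG converges to $u_M$ in each of the following cases.*

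1. *The initialization is arbitrary and $0<\eta<\eta_0$, where $\eta_0>0$ depends on $r$ and $\theta(0)$.*
2. *For some $\beta>1$, we have $\pi_1(0)/\pi_M(0)\le\beta$ and $0<\eta<\frac{\Delta_{\min}}2\cdot\frac{\log\beta}{\beta-1}$, and $\varepsilon(0)$ is below a positive constant depending on $r,\eta,\beta$.*

**Proof sketch.** At small $\eta$, DG first tracks EG, and the leader pulls away. By the time $\pi_1/\pi_M$ could reach $1/\eta$, the leader's gate has left saturation, and its logit would be decreasing. No non-uniform critical point of (8) has a ratio below this barrier.

By Proposition 1, the limits in time and temperature therefore fail to commute at every generic initialization:

$$\lim_{t\to\infty}\lim_{\eta\downarrow0}\pi(t)=u_1,\qquad \lim_{\eta\downarrow0}\lim_{t\to\infty}\pi(t)=u_M .$$

When all gaps equal one, the results cover every temperature.

**Corollary 1 (Binary rewards).** *For $r\in\{0,1\}^K$, the limit of (1) is as follows.*

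| Method | Limit policy |
|---|---|
| PG | $u_1$, from every generic initialization |
| DG, $\eta\ge1/2$ | $u_1$, from every generic initialization |
| DG, $0<\eta<1/2$ | some $u_k$, from almost every initialization; each $k\le M$ occurs on an open set |
| DG, $0<\eta<\eta_0(r,\theta(0))$ | $u_M$ |
| EG ($\eta=0$) | $u_1$, from every generic initialization |

The default $\eta=1$ of [13] lies in the collapsing phase. At $\eta=1/8$, Theorem 4 shows that a sufficiently accurate policy with a $10{:}1$ imbalance among its correct answers becomes uniform on them.

## 6 Conclusion

The surprisal factor in DG determines which optimal policy is learned, even though its effect on the gates of the surviving arms vanishes. Below an explicit critical temperature, DG can keep several optimal actions and weight them equally. Above it, and at temperature zero, the initial leader generically takes all the mass.

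These results concern the exact flow in tabular bandits. For general rewards, we have not settled the boundary cases $\eta=\eta_k$, or whether limits are almost always uniform when $\Delta_{\min}\le\eta\le\eta_M$. Sampled updates need a separate analysis, since their variance is also of order $\delta^2$.

## A Proofs

The positive constants $c,C$ do not depend on time and may change between lines. We write $f\asymp g$ for $cg\le f\le Cg$. Since the logits sum to zero, a trajectory is bounded as soon as all its logits are bounded above, or all are bounded below.

### A.1 Proof of Lemma 1 and Proposition 1 (Tie identity and collapse)

By (2), $\frac{d}{dt}(y_{a'}-y_a)=-\delta(w_{a'}-w_a)/Z$. This vanishes under PG and EG. Since $y_i=e^{\ell_i}/Z$, under DG

$$-\frac d{dt}\log(y_{a'}-y_a)=\delta\,\frac{\sigma(\delta\ell_{a'}/\eta)-\sigma(\delta\ell_a/\eta)}{e^{\ell_{a'}}-e^{\ell_a}}.$$

Cauchy's mean value theorem gives the lower bound in (4), because $\sigma'$ decreases on $[0,\infty)$. The upper bound follows from $\sigma'\le\frac14$ and $e^{\ell_{a'}}-e^{\ell_a}\ge(\ell_{a'}-\ell_a)e^{(\ell_a+\ell_{a'})/2}$.

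For Proposition 1, both PG and EG have $S\le\delta$, so $\dot y_a\le0$. Put $h=1$ for PG and $h=\delta$ for EG. Then

$$|\dot y_i|\le h/Z,\qquad \tfrac d{dt}(y_b-y_1)\ge\Delta_{\min}h/Z .$$

If $\int h/Z\,dt$ were finite, the trajectory would be bounded. That would give $h/Z\ge c$, a contradiction. Hence every $y_b\to\infty$, and $\prod_iy_i=1$ forces $y_1\to0$. If $\theta_1(0)>\theta_2(0)$, then $y_a\ge y_2(0)-y_1(0)>0$ for $a\ge2$. So $\pi_i/\pi_1=y_1/y_i\to0$ for all $i\ne1$. ∎

### A.2 Proof of Lemma 2 (Soft maximum)

We first work on a time interval where $\delta<\Delta_{\min}$. From $|w_a-w_{a'}|\le\frac\delta{4\eta}|\log x_a-\log x_{a'}|$ we obtain

$$w_a-\bar w\le\frac{\delta}{4\eta}\log\frac1{x_a},\qquad |w_a-\bar w|\le\frac\delta{4\eta}\log\frac M{x_a}. \tag{9}$$

We also have $\sum_ax_a(w_a-\bar w)=0$, $\;0\le1-x_a^p\le p\log(1/x_a)$ and $x_a\log^2x_a\le1$. With (5), these give

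$$\frac{\sum_ax_a^p\dot\theta_a}{1-\varepsilon}=P\sum_ax_a^{1+p}-\delta\sum_ax_a(1-x_a^p)(w_a-\bar w)\ge\frac PM-\frac{pM\delta^2}{4\eta}\ge\frac P{2M}.$$

Since $\dot\Phi=\sum_ax_a^p\dot\theta_a/\sum_ax_a^p$, it follows that $\dot\Phi\ge(1-\varepsilon)P/(2M^2)$.

Next, (5) and (9) give $|\dot\theta_a|\le C(1-\varepsilon)P\sqrt{x_a}\le C\sqrt{x_a}\,\dot\Phi$. Because $0\le\Phi-\theta_1\le p^{-1}\log M$, we have $x_a\le Ce^{\theta_a-\Phi}$. This proves the last bound in (6).

Finally, $\varepsilon/(1-\varepsilon)\asymp e^{-\Phi}\sum_be^{\theta_b}$, and the right side is non-increasing. So $\varepsilon(t)\le C\varepsilon(t_0)$ on the interval whenever $\varepsilon(t_0)\le\frac12$. Choose $\varepsilon_*\le\frac12$ with $C\varepsilon_*<\Delta_{\min}/2$. Then $\delta$ never reaches $\Delta_{\min}$, and the bounds hold for all $t\ge t_0$. ∎

### A.3 Proof of Theorem 1 (Survivors)

The proof has two steps: reaching the optimal face, and integrating (6).

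**Step 1: $\liminf\varepsilon=0$.** We use induction on $n$, allowing any $M\ge1$. The case $n=0$ is trivial.

The function $(z,U)\mapsto zU\sigma(-U\log z/\eta)$ has bounded partial derivatives on $(0,1]\times[-1,1]$. The induced flow of $\pi$ therefore extends to a Lipschitz vector field on the closed simplex. On each face, it is the DG flow of the corresponding smaller bandit.

Let $b$ be a worst arm. Then $\dot\theta_b=-\pi_b(w_b|U_b|+S)<0$ at every finite $\theta$, so the trajectory is unbounded. Moreover $\pi_b\to0$. This is clear if $\theta_b\to-\infty$. Otherwise the trajectory spends finite time in every ball. Its speed is bounded, so $|\theta|\to\infty$, $Z\to\infty$, and $\pi_b\le e^{\theta_b(0)}/Z\to0$.

Suppose that $\varepsilon\to1$. Then eventually $\delta\ge\Delta_{\min}/2$, and $w_1\to1$. Every arm satisfies $w_jU_j\le\delta\sigma(\delta\ell_j/\eta)$. Concavity of $\sigma$ on $[0,\infty)$ then gives

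$$S\le\delta\,\sigma(\delta H(\pi)/\eta)\le\delta\,\sigma(\eta^{-1}\log K).$$

So eventually $\dot y_1\le-c/Z$, which implies $\int dt/Z<\infty$. By (2), all $y_i$ are bounded, and hence so is the trajectory. This is a contradiction.

Thus $\pi(t)$ has a limit point with no mass on $b$ and positive mass on $O$. The forward orbit of this point lies in the limit set of $\pi(t)$. By induction, $\varepsilon$ takes arbitrarily small values on that orbit. Hence $\liminf\varepsilon=0$.

**Step 2: the dichotomy.** Lemma 2 now gives $\varepsilon\to0$. Eventually $\Phi$ is non-decreasing and every $\theta_b$ is decreasing. The trajectory is unbounded, so $\Phi\to\infty$ and $Z\asymp e^\Phi\to\infty$.

By (6), each $e^{-\theta_a/2}$ converges. If its limit is positive, then $\theta_a$ has a finite limit. If its limit is zero, integrating (6) over $[t,\infty)$ gives $e^{-\theta_a/2}\le Ce^{-\Phi/2}$, so arm $a$ survives. Arm 1 is of the second kind, and the order of the optimal arms is preserved. ∎

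Since the logits sum to zero, a trajectory with $k$ survivors satisfies

$$y_a\asymp1/Z\ \ (a\le k),\qquad Z^k\asymp\prod_by_b,\qquad Z(t')\le CZ(t)\ \ (t'\le t). \tag{10}$$

### A.4 Estimates for the Sub-optimal Arms

The next two proofs share the following estimates. Assume that $\varepsilon$ is small for all $t\ge0$, which Theorem 1 allows after a shift of time. In this subsection, $o(1)$ is uniform as $\varepsilon\to0$.

The inequalities $\frac12e^{-z}\le\sigma(-z)\le e^{-z}$ for $z\ge0$ give a two-sided form of the suppression bound of [10]:

$$c\,\pi_b^{\Delta_b/\eta}\le w_b|U_b|\le\pi_b^{(\Delta_b-\delta)/\eta}. \tag{11}$$

Also $\bar w=\frac12+O(\delta)$, because $\sum_ax_a\ell_a$ is bounded. Hence $S=(\frac12+o(1))\delta$.

Define two increasing clocks,

$$\tau(t)=\int_0^t\frac{(1-\varepsilon)\delta^2}{4\eta}\,dt',\qquad Y(t)=\min_by_b(0)+\int_0^t\frac SZ\,dt' .$$

By (2) and the identity $\delta S=\sum_b\Delta_b\dot Y/y_b$,

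$$\frac{dy_b}{dY}=1+\frac{w_b|U_b|}{S},\qquad \frac{d\tau}{dY}=\frac{1+o(1)}{2\eta}\sum_b\frac{\Delta_b}{y_b}. \tag{12}$$

In particular $y_b\ge Y$, so $S\le C/(YZ)$. If an arm has $\Delta_b>\eta$, then (11) gives $w_b|U_b|=o(\varepsilon)$. For such an arm,

$$\frac{dy_b}{dY}=1+o(1),\qquad y_b\asymp Y,\qquad\text{and consequently}\qquad S\asymp\frac1{YZ}. \tag{13}$$

Finally, put $d_b=\min\{1,\Delta_b/\eta\}$ and $g_b=2/(1+d_b)$. Then $G=\sum_bg_b$ and $(1-d_b)/(1+d_b)=g_b-1$.

### A.5 Proof of Theorem 2 (Critical temperature)

Both parts compare the growth of $Z$ with the contraction in Lemma 1.

**Part 2.** Suppose that a generic trajectory has exactly $k\ge2$ survivors. The two least likely survivors satisfy

$$\sqrt{\pi_{k-1}\pi_k}\le\tfrac12(\pi_{k-1}+\pi_k)\le(1-\varepsilon)/k .$$

By (4) and (10),

$$C/Z\ge y_k-y_{k-1}\ge ce^{-\tau/k},\qquad\text{so}\qquad k\log Z\le\tau+C. \tag{14}$$

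Thus $\tau\to\infty$, as claimed in Remark 2. By (12), $\tau\le C\log Y+C$. So $Y\to\infty$, and $\zeta:=\liminf\log Z/\log Y$ lies in $[0,\infty)$.

If $\Delta_b<\eta$, then (11) and (12) give $dy_b/dY\ge cYZ(y_bZ)^{-d_b}$. Equivalently, $d(y_b^{1+d_b})/dY\ge cYZ^{1-d_b}$. Integrating gives, as $t\to\infty$,

$$y_b\ge Y^{\,g_b+\zeta(g_b-1)-o(1)}.$$

This also holds when $\Delta_b\ge\eta$, since then $g_b=1$. Multiplying over $b$ and using (10) yields $(k+n-G)\zeta\ge G$. In particular $k+n>G$.

Arms with $\Delta_b<\eta$ have $g_b>1$, so $\int dY/y_b<\infty$ for them. With $D^+=\sum_{b:\Delta_b\ge\eta}\Delta_b$, equation (12) gives $\tau\le(D^++o(1))\log Y/(2\eta)$. Then (14) gives $k\zeta\le D^+/(2\eta)$. Combining the two bounds on $\zeta$,

$$\frac{D^+(k+n-G)}{2\eta kG}\ge1 .$$

At any temperature $\eta'<\eta$, we have $D(\eta')\ge D^+$ and $G(\eta')\le G$, so $R_k(\eta')>1$. Therefore $\eta\le\eta_k$.

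It remains to exclude $\eta\ge\Delta_{\max}/2$. In that case (5) gives $\sum_a\dot\theta_a=(1-\varepsilon)P\ge\dot\tau$, so $\tau\le k\log Z+C$. By (14), $y_k-y_{k-1}\ge c/Z$, and hence $\pi_{k-1}/\pi_k\ge1+c$. The arithmetic–geometric mean inequality above then holds with an extra factor $1-c'$, for some $c'\in(0,1)$. Repeating (14) gives

$$k\log Z\le(1-c')\tau+C\le(1-c')k\log Z+C,$$

which contradicts $Z\to\infty$.

**Part 1, and the basin of $u_1$.** Fix $k\ge1$. Let $\theta^A$ be the zero-sum vector whose first $k$ coordinates are equal and exceed each remaining coordinate by $A$. Start within sup-distance $s\le1$ of $\theta^A$.

For large $A$, Lemma 2 applies from time zero and gives $\varepsilon\le Ce^{-A}$. For $k<a\le M$ it also gives

$$|e^{-\theta_a(t)/2}-e^{-\theta_a(0)/2}|\le Ce^{-\Phi(0)/2}\le\tfrac12e^{-\theta_a(0)/2}.$$

These logits therefore move by at most $2$. The corresponding probabilities stay below $Ce^{-A}$ and tend to zero. The constants so far do not depend on $A$. This settles $k=1$.

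Now let $k\ge2$ and $\eta<\eta_k$, so that $R_k(\eta)>1$. For $\rho>0$, set $d_b'=(1-\rho)d_b$, $\;g_b'=2/(1+d_b')$ and $G'=\sum_bg'_b$. Fix $\rho$ so small that $k+n>G'$ and

$$\zeta':=\frac{G'}{k+n-G'}\;<\;\lambda:=\frac{e^{-2\rho}D}{2\eta k}.$$

Then fix $A$ sufficiently large. Let $L=\theta_1-\theta_k$, take $s<\rho/2$, and let $T$ be the first time that $L=\rho$. We may assume $L(0)>0$, since otherwise $L\equiv0$. On $[0,T)$, the relations (10) and (13) hold with constants independent of $s$ and $T$.

*Contraction.* On $[0,T)$ we have $\pi_k\ge e^{-\rho}(1-Ce^{-A})/k$. For $A$ large, (4), (12) and (13) give

$$-\frac d{dt}\log(y_k-y_1)\ge\frac{e^{-2\rho}}{2\eta k}\sum_{b:\Delta_b>\eta}\Delta_b\frac d{dt}\log y_b .$$

Hence $y_k-y_1\le CsY^{-\lambda}$.

*Growth.* For $A$ large, (11) gives $w_b|U_b|\le\pi_b^{d_b'}$ for every $b$. By (12), (13) and $0\le y_b-Y\le y_b$,

$$\frac{d}{dY}(y_b-Y)^{1+d_b'}\le CYZ^{1-d_b'} .$$

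Integrating with the last relation in (10) gives $y_b\le CY^{g_b'}Z^{g_b'-1}$. Multiplying over $b$ gives $Z^k\le CY^{G'}Z^{G'-n}$, that is, $Z\le CY^{\zeta'}$.

*Conclusion.* Since $1/y_1\le Z$,

$$e^L-1=(y_k-y_1)/y_1\le CsY^{\zeta'-\lambda}\quad\text{on }[0,T).$$

For small $s$ this forces $T=\infty$. Then $Z\to\infty$ implies $Y\to\infty$, so $L\to0$ and $\pi\to u_k$. ∎

### A.6 Proof of Theorem 3 (Survivors are equalized)

We pass to the clock $\tau$, identify the limiting gradient flow, and rule out its non-uniform critical points.

Every sub-optimal arm now satisfies (13). By (10), $Y\to\infty$, so $y_b/Y\to1$ and $\tau\to\infty$. Put $q_b=\pi_b/\varepsilon$ and $\kappa=2\eta/\sum_bq_b\Delta_b$. Then $q_b\to1/n$ and $\kappa\to\kappa_*:=2\eta/\bar\Delta$.

**Step 1: the rescaled field.** Let $\psi_a=\frac{2\eta}\delta\tanh\frac{\delta\ell_a}{2\eta}$, so that $w_a=\frac12+\frac{\delta}{4\eta}\psi_a$. Let $\omega_b=w_b|U_b|/\delta$ and $\bar\omega=\sum_bq_b\omega_b$. For small $\varepsilon$, the flow is exactly

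$$\frac{d\theta_a}{d\tau}=x_a\Big[\psi_a-\sum_{a'}x_{a'}\psi_{a'}+2\kappa(\bar w+\bar\omega)\Big],\qquad \frac{d\theta_b}{d\tau}=-2\kappa q_b\Big[\bar w+\frac{\omega_b-\varepsilon\bar\omega}{1-\varepsilon}\Big].$$

The functions $\log\varepsilon$, $\log\delta$, $\log x_a$, $\log q_b$ and $\ell_i$ have bounded gradients in $\theta$. Each estimate below therefore holds both for the quantity and for its gradient:

- $x_a(\psi_a+\log x_a)=O\big(\varepsilon+\delta^2x_a(1+\ell_a)^3\big)=O(\varepsilon)$;
- $\bar w-\frac12=O(\varepsilon)$;
- $\omega_b=O\big((1+\ell_b)\pi_b^{(\Delta_b-\delta)/\eta}/\varepsilon\big)=O(\varepsilon^c)$, because $\eta<\Delta_{\min}$.

Consequently

$$\frac{d\theta_a}{d\tau}=x_a\big(\kappa-\log x_a-H(x)\big)+E_a,\qquad\frac{d\theta_b}{d\tau}=-\kappa q_b+E_b, \tag{15}$$

where $E$ and its Jacobian tend to zero uniformly as $\varepsilon\to0$.

Let $\xi$ be the vector of the $k$ surviving logits, centered to have zero sum. It is bounded. By (15), $d\xi/d\tau=\nabla\Psi(\xi)+o(1)$ on the zero-sum hyperplane, where

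$$\Psi(\xi)=H(\mathrm{softmax}\,\xi)+\kappa_*\log\sum_{a\le k}e^{\xi_a}.$$

This equals (8) up to an additive constant.

**Step 2: critical points.** In this step, write $x=\mathrm{softmax}\,\xi$. At a critical point, $f(x_a)=\kappa_*/k$ for all $a\le k$, where $f(z)=z(\kappa_*-H(x)-\log z)$. The function $f$ is strictly concave. So a non-uniform critical point has exactly two values $x_-<x_+$, and $f'(x_-)>0$.

Suppose that $j$ arms take the value $x_-$. Put $m=j/k$ and $v=jx_-<m$. The log-ratio of the two values is $L(v)=\log\frac{m(1-v)}{(1-m)v}$. The line of configurations with these two groups is invariant under the gradient flow of $\Psi$, and on it

$$\frac{dL}{d\tau}=\Big(\frac1j+\frac1{k-j}\Big)\phi(v),\qquad\phi(v)=\kappa_*(m-v)-v(1-v)L(v).$$

The function $\phi$ is analytic on $(0,1)$, and $\phi(0+)>0$. It therefore has finitely many zeros in $(0,m]$, so $\Psi$ has finitely many critical points.

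At each non-uniform critical point, the Hessian of $\Psi$ has a positive eigenvalue:

- If $j\ge2$, the difference of the coordinate vectors of two low arms is an eigenvector. Its eigenvalue is $x_-f'(x_-)>0$.
- If $j=1$, then $m\le\frac12$ and $\phi''=2L+\frac{1-2v}{v(1-v)}>0$ on $(0,m)$. Since $\phi(m)=0$, any zero $v<m$ has $\phi'(v)<0$. As $dv/dL<0$, the eigenvalue along the line is positive.

**Step 3: convergence and rate.** Along the trajectory, $d\Psi/d\tau=|\nabla\Psi|^2+o(1)$. Any fixed regular value of $\Psi$ therefore cannot be crossed downward at late times. There are finitely many critical values, so $\Psi(\xi)$ converges.

If $\bar\xi$ is a limit point, time shifts of the trajectory converge locally uniformly to the gradient orbit through $\bar\xi$. The function $\Psi$ is constant on that orbit, so $\bar\xi$ is critical. The limit set is connected and finite, so $\xi$ converges, and hence so does $\pi$.

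By (15), $d\theta_a/d\tau\to\kappa_*/k$ for $a\le k$, and $d\theta_b/d\tau\to-\kappa_*/n$. Thus $d\log\varepsilon/d\tau\to-\kappa_*(\frac1k+\frac1n)$. Since $\delta\sim\bar\Delta\varepsilon$, this gives $\frac d{dt}\varepsilon^{-2}\to\bar\Delta(\frac1k+\frac1n)$, and the stated rate follows.

**Step 4: non-uniform limits have null basins.** In this step we drop the zero-sum normalization, which is harmless because the flow commutes with common shifts of the logits. Fix a non-uniform critical point.

The Jacobian of the main terms in (15) is continuous in $(x,q)$ on the product of the closed simplices. Let $J$ be its value at the limit. The rows indexed by $B$ vanish in the columns indexed by $O$. Within the $O$ block, the rows and columns of non-survivors vanish. The survivor block restricts to the Hessian of $\Psi$. So $J$ has a positive eigenvalue.

Split $\mathbb R^K=V_+\oplus V_-$ into the spectral subspaces of $J$ for eigenvalues with positive and non-positive real parts. Choose $\mu>0$ and an inner product making these subspaces orthogonal, with

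$$\langle Jz,z\rangle\ge3\mu|z|^2\ \text{ on }V_+,\qquad\langle Jz,z\rangle\le\mu|z|^2\ \text{ on }V_-.$$

For $h>0$, let $W$ be the set of logits satisfying two conditions. The differences among survivors, and those among arms of $B$, are within $h$ of their limiting values. Also, $\theta_1-\theta_i>1/h$ for every $i>k$. The set $W$ is convex. For small $h$, the field (15) is bounded on $W$ and its Jacobian is within $\mu/4$ of $J$.

Take two trajectories that remain in $W$ for all $\tau\ge0$. Their difference $z=z_++z_-$ solves $dz/d\tau=(J+F(\tau))z$ with $\|F\|\le\mu/4$. Then $Q=|z_+|^2-|z_-|^2$ satisfies $dQ/d\tau\ge4\mu Q$. Since $|z|$ grows at most linearly, $Q(0)\le0$.

The points whose forward orbits remain in $W$ therefore lie on a Lipschitz graph over $V_-$, which is a null set. Any trajectory converging to the chosen critical point belongs to this set at some integer time $t$. The time-$t$ maps of (1) are diffeomorphisms, so the basin is null. A finite union over critical points and labelings completes the proof. ∎

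### A.7 Proof of Theorem 4 (Maximum entropy)

In both cases we bound $L=\theta_1-\theta_M$ and then apply a common criterion. Since $-\log x_1\le H(x)$ and $x_1\ge x_M$,

$$x_1\big(\kappa-\log x_1-H(x)\big)-x_M\big(\kappa-\log x_M-H(x)\big)\le x_M\big[\kappa(e^L-1)-L\big]. \tag{16}$$

Suppose that $\eta<\Delta_{\min}$ and that eventually $L\le L_0$, where $\kappa_*<L_0/(e^{L_0}-1)$. Then all $M$ arms survive, and by A.6 the policy converges to a critical point. There the left side of (16) is zero. The function $L/(e^L-1)$ is decreasing, so the right side is negative for $0<L\le L_0$. Hence the limit is $u_M$.

**Case 2.** Take $L_0=\log\beta$. The hypothesis gives $\eta<\Delta_{\min}$ and $\kappa\le2\eta/\Delta_{\min}<L_0/(e^{L_0}-1)$. Whenever $L=L_0$, we have $x_M\ge1/(M\beta)$, so (15) and (16) give $dL/d\tau\le-c+E_1-E_M$. By Lemma 2, this is negative if $\varepsilon(0)$ is small enough. So $L\le L_0$ at all times, and the criterion applies.

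**Case 1.** Let $\chi=\varepsilon/\pi_M=y_M\sum_b1/y_b$, and fix

$$0<\chi_0<\min\Big\{\frac1{20},\ \frac{\Delta_{\min}}2,\ \frac1{\log(2M)}\Big\}.$$

Under EG, $\chi\to0$ by Proposition 1, so $\chi(t_0)<\chi_0$ at some time $t_0$. The DG gate satisfies $|w_iU_i-(U_i)_+|\le\eta/\ell_i$. The DG field thus converges locally uniformly to the EG field as $\eta\to0$, and the EG field is locally Lipschitz. Put $L_0=\log(1/\eta)$. For all small $\eta$, the DG trajectory therefore satisfies

$$\chi(t_0)<\chi_0,\qquad L(t_0)<L_0,$$

and we may also assume $\eta\le\Delta_{\min}/2$ and $L_0>20M/\Delta_{\min}$.

While $\chi\le\chi_0$, we have $\delta\le\Delta_{\min}/2$, so every $y_b$ increases. Also $y_M$ decreases by (5), since $w_M\ge\bar w$. Hence $\chi\le\chi_0$ for all $t\ge t_0$. At these times $|U_b|\ge\eta$, so $w_b\le\pi_b$ and $P\le2\varepsilon\delta$. Using $\bar w-w_1\ge x_M(w_M-w_1)$ in (5),

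$$\dot L\le\dot\theta_1\le\pi_1\delta\,\big[2\varepsilon-x_M(w_M-w_1)\big].$$

Suppose that $L=L_0$. Then $\eta/M\le x_M\le\eta$ and $\delta\le\varepsilon\le\chi_0x_M$. Since $\ell_1\le\log(2M)$, we get $\delta\ell_1/\eta\le1$. Because $\sigma'\ge\frac1{10}$ on $[0,2]$,

$$x_M(w_M-w_1)\ge\frac{x_M}{10}\min\Big\{1,\frac{\delta L_0}\eta\Big\}\ge\frac\varepsilon{10}\min\Big\{\frac1{\chi_0},\frac{\Delta_{\min}L_0}M\Big\}>2\varepsilon .$$

So $\dot L<0$ whenever $L=L_0$, and $L\le L_0$ for all $t\ge t_0$. Finally,

$$\kappa_*=\frac{2\eta}{\bar\Delta}<\eta L_0\le\frac{L_0}{e^{L_0}-1},$$

and the criterion gives $\pi(t)\to u_M$. ∎
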